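# A sign argument for the dual chord bound in arctangent-loss fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

For residuals affine in the coefficients, Tola et al. bound the arctangent least-deviations loss from below on a compact box by means of chords and a dual witness. Their main theorem states that every admissible witness gives a valid bound and that the best witness attains the minimum of the chord relaxation. They obtain the second assertion from linear programming duality. This note proves the whole theorem without quoting a duality, separation or minimax result. The absolute values in the relaxation are replaced by linear terms one at a time, and each replacement rests on the fact that a locally constant sign on an interval is constant. The proof covers every continuous, nonnegative, nondecreasing concave loss of the absolute residual. For Lipschitz losses of this kind, a direct count also bounds the length of the associated subdivision search in exact arithmetic.

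**Keywords.** Arctangent loss, Least absolute deviations, Strong duality, Global optimization, Elementary proof.

**2010 Mathematics Subject Classification.** 90C26, 90C46, 49K35, 65G20.

## 1. Introduction

A fit under a nonconvex loss can be certified only with a lower bound that holds throughout the coefficient domain. For the arctangent loss with affine residuals, Tola et al. [16] obtain such a bound on a box by replacing each loss term with a chord, as in separable global optimization [3]. Their central result, the coupled dual lower enclosure [16, Theorem 4.2], has two parts. Every admissible dual witness gives a lower bound, and some witness gives exactly the minimum of the relaxation. The first part is a chain of inequalities. The difficulty lies in the second, for which the authors cite strong duality of linear programs [1].

This note proves both parts from the definitions. If a convex function plus $\alpha|r|$ is nonnegative on a convex set, with $r$ affine and $\alpha\ge0$, then $\alpha|r|$ can be replaced by $tr$ for some $|t|\le\alpha$. The function remains convex after the replacement, so the step can be repeated for every residual. The resulting numbers $t$ form an optimal witness. Lemma 3.1 and Theorem 3.2 contain the entire argument, and Section 4 adds a direct termination proof for the search that uses the bound.

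The duality statement is classical, and the ingredients have precedents. Connectedness arguments for minimax theorems go back to Wu and Tuy (see [14]), and those closest to Lemma 3.1 are the level-set proofs of Joó and Komiya [5, 7, 10]. Kneser [9] proceeds from a two-function lemma by induction, and Rischel [13] has recently reduced a minimax theorem to intervals by induction over fibers. The contribution here is a shorter arrangement of these ideas, made possible by the form of a sum of absolute affine residuals. Section 5 identifies the steps it removes.

## 2. Fitting problem and chord relaxation

**2.1. Affine residuals and concave loss.** Fix $y\in\mathbb R^N$, a matrix $X\in\mathbb R^{N\times q}$ with rows $X_i$, and weights $v_i\ge0$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, and put

$$
r_i(\theta)=y_i-X_i\theta,\qquad F(\theta)=\sum_{i=1}^N v_i\,\phi(|r_i(\theta)|). \tag{2.1}
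$$

The setting of [16, Theorem 4.2] is $\phi(t)=\arctan(t/a)$ with $a>0$ and $0\le v_i\le1$. No rank condition is imposed on $X$.

**2.2. Chords and witnesses on a box.** Let $B'=[l,u]\subset\mathbb R^q$ be a nonempty compact box with midpoint $z$. Sides of length zero are allowed. Define

$$
h_i=\tfrac12\sum_j|X_{ij}|(u_j-l_j),\qquad m_i=\max\{|r_i(z)|-h_i,0\},\qquad M_i=|r_i(z)|+h_i. \tag{2.2}
$$

By the triangle inequality, $m_i\le|r_i|\le M_i$ on $B'$. The chord of $v_i\phi$ over $[m_i,M_i]$ is $t\mapsto b_i+\alpha_it$, where

$$
\alpha_i=v_i\frac{\phi(M_i)-\phi(m_i)}{M_i-m_i}\ge0,\qquad b_i=v_i\phi(m_i)-\alpha_im_i, \tag{2.3}
$$

with $\alpha_i=0$ when $M_i=m_i$. The relaxation, its minimum and the interval bound are

$$
S(\theta)=\sum_i\bigl(b_i+\alpha_i|r_i(\theta)|\bigr),\qquad S^\star=\min_{B'}S,\qquad L_I(B')=\sum_iv_i\phi(m_i). \tag{2.4}
$$

Call $\zeta\in\mathbb R^N$ *admissible* if $|\zeta_i|\le\alpha_i$ for every $i$. Its dual value is

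$$
\begin{aligned}
L_D(B';\zeta)&=\sum_ib_i+y^{\mathsf T}\zeta-\sum_j\max\{l_j(X^{\mathsf T}\zeta)_j,\;u_j(X^{\mathsf T}\zeta)_j\}\\
&=\min_{\theta\in B'}\sum_i\bigl(b_i+\zeta_ir_i(\theta)\bigr).
\end{aligned} \tag{2.5}
$$

The first line is the definition in [16]. The second agrees with it because an affine function is minimized on a box by choosing the better endpoint in each coordinate.

## 3. The dual enclosure

**3.1. A single residual.**

**Lemma 3.1** (Removal of one absolute value)**.** *Let $K\subset\mathbb R^q$ be convex, let $g:K\to\mathbb R$ be convex, let $r$ be a real affine function, and let $\alpha\ge0$. If $g+\alpha|r|\ge0$ on $K$, then there is $t\in[-\alpha,\alpha]$ such that $g+tr\ge0$ on $K$.*

*Proof.* Suppose that $V_t=\{\theta\in K:g(\theta)+tr(\theta)<0\}$ is nonempty for every $t\in[-\alpha,\alpha]$. This set is convex, and it contains no zero of $r$, since $g\ge0$ at the zeros of $r$ in $K$. Hence $r$ has a single sign $\sigma(t)\in\{-1,1\}$ on $V_t$. A point of $V_t$ also lies in $V_s$ for all $s$ near $t$, so $\sigma$ is locally constant and therefore constant on $[-\alpha,\alpha]$. At a point of $V_{\sigma\alpha}$ we then have $g+\alpha|r|=g+\sigma\alpha r<0$, a contradiction. □

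**3.2. All residuals.** The next statement is [16, Theorem 4.2] for the losses of Section 2.1.

**Theorem 3.2** (Validity and exactness of the dual bound)**.** *In the setting of Section 2, every admissible $\zeta$ satisfies*

$$
\max\{0,\,L_I(B'),\,L_D(B';\zeta)\}\le\min_{B'}F. \tag{3.1}
$$

*The maximum of $L_D$ over admissible witnesses is attained, and*

$$
\max_{|\zeta_i|\le\alpha_i}L_D(B';\zeta)=S^\star=\sum_ib_i+\min_{\theta\in B'}\sum_i\alpha_i|y_i-X_i\theta|. \tag{3.2}
$$

*Proof.* On $B'$ we have $F\ge L_I(B')\ge0$, because $\phi$ is nondecreasing and nonnegative. Concavity, admissibility and (2.5) give, in that order,

$$
F\ \ge\ S\ \ge\ \sum_i(b_i+\zeta_ir_i)\ \ge\ L_D(B';\zeta)\qquad\text{on }B'. \tag{3.3}
$$

This proves (3.1) and $L_D(B';\zeta)\le S^\star$.

To reach equality, start from $S-S^\star\ge0$. For $k=1,\dots,N$ in turn, let $\zeta_k$ be the number supplied by Lemma 3.1 for $K=B'$, $r=r_k$, $\alpha=\alpha_k$ and the convex function

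$$
g=\sum_ib_i-S^\star+\sum_{i<k}\zeta_ir_i+\sum_{i>k}\alpha_i|r_i|. \tag{3.4}
$$

The conclusion of each application is the hypothesis of the next. The last conclusion reads $\sum_i(b_i+\zeta_ir_i)\ge S^\star$ on $B'$. Thus $\zeta$ is admissible and, by (2.5), $L_D(B';\zeta)\ge S^\star$. □

The chain (3.3) is the one used in [16]. The second paragraph of the proof, together with Lemma 3.1, replaces the appeal to linear programming duality. It uses $S^\star$ only as a lower bound for $S$ and never selects a minimizer. Vanishing residuals, zero weights, dependent rows and active box faces therefore need no separate treatment.

**Remark 3.3** (Convex penalties and constraints)**.** Let $K\subset B'$ be nonempty and convex, and let $P:K\to\mathbb R$ be convex and bounded below. Add $P$ to the first three members of (3.3) and to (3.4), and replace $S^\star$ by $\inf_K(P+S)$. The same steps on $K$ give

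$$
\max_{|\zeta_i|\le\alpha_i}\ \inf_K\Bigl\{P+\sum_i(b_i+\zeta_ir_i)\Bigr\}=\inf_K(P+S)\le\inf_K(P+F).
$$

The inner infimum need not have the closed form (2.5).

## 4. Subdivision and certified comparison

**4.1. The search.** This section is not needed for Theorem 3.2. It treats the use of the bound in [16], in exact arithmetic and without a work limit. Let $L(B')$ denote the left side of (3.1) for any admissible witness, and set $d_j(B')=(u_j-l_j)\sum_iv_i|X_{ij}|$.

**Algorithm 1** (after [16]). The inputs are a nonempty compact box $B$, a tolerance $\varepsilon>0$ and a safeguard $\eta\in(0,1]$.

1. Choose $\widehat\theta\in B$, set $U=F(\widehat\theta)$, and start a queue containing $B$.
2. Let $L$ be the least of $U$ and the bounds of the queued boxes. Stop if $U-L\le\varepsilon$.
3. Take a box $B'$ of least bound out of the queue. Halve it in any coordinate $j$ with $d_j(B')\ge\eta\max_kd_k(B')$.
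4. Evaluate $F$ at both new midpoints, and optionally at other points of $B$. Keep the best point so far as $\widehat\theta$, with value $U$. Queue each half whose bound is below $U$, and return to step 2.

The choice $\eta=1$ is weighted-width branching. Theorem 4.5 and Corollary 4.6 of [16] establish termination by excluding an infinite nested path. The usual depth count of Lipschitz branch and bound (compare [6]) covers both results at once and gives an explicit limit.

**Theorem 4.1** (Enclosure and number of bisections)**.** *Assume in addition that $\phi$ is $\Lambda$-Lipschitz with $\Lambda>0$; for the arctangent loss, $\Lambda=1/a$. Put $\delta=2\eta\varepsilon/(\Lambda q)$, let $n_j\ge0$ be the least integer with $2^{-n_j}d_j(B)\le\delta$, and let $n=\sum_jn_j$. In exact arithmetic, Algorithm 1 satisfies $L\le\min_BF\le F(\widehat\theta)=U$ at every visit to step 2, and it stops after fewer than $2^{n+1}$ bisections.*

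*Proof.* Each point of $B$ lies in a queued box or in a half that was dropped. By (3.1) and the fact that $U$ never increases, $F\ge L$ on both kinds of box. This proves the enclosure.

Suppose that a box $B'$ other than the root is halved in coordinate $j$. Its midpoint $z$ has been evaluated and the stopping test has failed. Since $0\le|r_i(z)|-m_i\le h_i$,

$$
\varepsilon<U-L(B')\le F(z)-L_I(B')\le\Lambda\sum_iv_ih_i=\frac\Lambda2\sum_kd_k(B')\le\frac{\Lambda q}{2\eta}\,d_j(B'). \tag{4.1}
$$

Thus $d_j(B')>\delta$. The bisection halves $d_j$ and leaves the other widths unchanged, so coordinate $j$ is chosen at most $n_j$ times along any branch below the root. The bisected boxes therefore form a binary tree with at most $n+1$ levels. □

The midpoint estimate inside (4.1) is that of [16, Proposition 4.4].

**4.2. Model scores.** For finitely many models, let $[L_m,U_m]$ enclose the minimum $F_m^\star$ of model $m$, which has $q_m$ coefficients. The score $2F_m^\star+\lambda q_m$ then lies in $[2L_m+\lambda q_m,\;2U_m+\lambda q_m]$. A model whose upper endpoint is below all the other lower endpoints has the uniquely smallest score. This is the separation test of [16, Theorem 5.1], and it does not require a common tolerance.

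## 5. Assessment against earlier proofs

**5.1. Work required by other routes.** The printed proof in [16] is brief because (3.2) is delegated to a general theorem. A comparison of complete proofs has to include the proof of that theorem. Table 1 lists the shortest routes known to me.

TABLE 1. Steps needed to obtain (3.2) from first principles.

| Route | Steps |
|---|---|
| Linear programming, as in [16] | Prove Farkas' lemma, for example by closedness of a cone and a nearest point [8]. Deduce strong duality [17, Proposition 2]. Write the relaxation as a linear program and identify its dual. |
| Matrix games | Encode both boxes by their vertices. Prove the minimax theorem by Loomis's induction, which uses optimal strategies, deletion and perturbation [11; 17, Section 5], or by Fourier–Motzkin elimination [18]. |
| Level sets [5, 7, 10] | Prove a two-point lemma by connectedness and semicontinuity. Extend it to finite families by induction on restricted domains. Finish by compactness. |
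| Reduction to intervals [13] | Treat the square by crossing two paths. Induct over fibers. Finish by compactness. |
| Nikaidô's method, as simplified in [2] | Minimize an auxiliary integral, take its first variation, and integrate a skew-symmetric kernel. |
| Smoothing (compare [12]) | Minimize a smooth approximation. Read a witness from the constrained first-order condition. Estimate its error and pass to a convergent subsequence. |
| Section 3 | Show that a sign is locally constant on an interval. Repeat for each residual. |

Smoothing is the nearest competitor in length, but it needs an auxiliary minimizer, a derivative, an error estimate and a limit of witnesses. Section 3 needs none of these. Simplicity is partly a matter of judgment, and the claim made here rests on this comparison of steps.

**5.2. Source of the saving.** As a statement, Lemma 3.1 is the theorem of Fan, Glicksberg and Hoffman [4] for the two functions $g\pm\alpha r$. It plays the part of the one-dimensional extension step in the Hahn–Banach theorem, and (3.2) is a special case of the Mazur–Orlicz theorem (see [15, Lemma 2.1]). None of these results is used above.

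Two features of the problem shorten the level-set argument. First, the functions $g\pm\alpha r$ differ by an affine function. The two alternatives in the connectedness argument are therefore just the signs of $r$, and no closedness or semicontinuity has to be checked. Second, each coordinate of the witness ranges over its own interval and multiplies its own residual. All other terms can be absorbed into $g$, so the same lemma applies $N$ times on the same domain. The last application yields an exact optimal witness, with no finite-intersection argument to follow.

## 6. Conclusion

For affine residuals on a compact box, the dual enclosure of [16] follows from one chain of inequalities and one sign lemma. The proof gives validity, equality with the chord relaxation and attainment of the best witness, without nondegeneracy assumptions. In exact arithmetic, a depth count bounds the resulting search for Lipschitz losses. The sign argument establishes existence only, so linear programming remains the practical way to compute an optimal witness.
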